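# Accurate Trajectories, Reversed Gradients: The Limits of Safe Pontryagin Differentiable Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Pontryagin Differentiable Programming (Safe PDP) replaces the constraints of an optimal control system by logarithmic barriers of weight $\gamma$ and differentiates the result. Both the trajectory and its gradient are known to converge as $\gamma\to0$. We show that they can do so on exponentially different scales. For every large horizon $T$ we construct a convex linear-quadratic system with three states, eight nonnegative inputs and coefficients polynomial in $T$. Exact gradient descent learns its parameter from one noise-free demonstration at a linear rate independent of $T$. We prove three results. First, for every $\gamma$ from about $4^{-T}$ to $T^{-12}$, the barrier gradient has the **wrong sign on a $1-O(1/T)$ fraction of the parameters**. Second, for every smaller $\gamma$, the barrier loss has at least $2^{T-5}$ spurious local minima. Third, for all convex linear-quadratic systems with independent active constraints, we determine up to absolute constants how far a barrier can distort the gradient and its variation. These last bounds show that the exponential scale in the example is the worst possible.

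## 1 Introduction

Learning the parameters of a constrained controller requires the derivative of an optimal trajectory, and this derivative jumps when the active set changes. Jin, Mou and Pappas [1] proposed differentiating a barrier approximation instead. Under standard regularity conditions, they proved that the approximate trajectory is strictly feasible and that it converges, together with its gradient, as $\gamma\to0$. In their experiments the barrier also made learning more stable than exact differentiation did.

Their theory leaves three matters open. First, it does not say how small $\gamma$ must be. For convex linear-quadratic systems with polynomially bounded data, an inverse polynomial in the horizon makes the trajectory accurate, and one might expect the same of the gradient. Second, the guarantee for the learning problem is local, although the experiments suggest a global benefit. Third, the constants come from the implicit function theorem and are not explicit.

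This paper shows that the first two improvements are impossible, even for convex problems whose only constraints are $u_t\ge0$. It gives sharp constants for the third in the linear-quadratic case.

### 1.1 Related Work

**Barrier smoothing in differentiable control.** Differentiating at a positive barrier parameter is now built into solvers for quadratic programs [2] and nonlinear model predictive control (MPC) [3, 4]. In [4] there is a numerical example in which exact gradient descent stalls and the barrier rescues it. Our example proves that the opposite also occurs. Xu, Molloy and Gould [5] observed a higher final imitation loss with the barrier and attributed it to approximation error. In our example the failure persists when the trajectory error is exponentially small.

**Barrier methods for bilevel problems.** Jiang et al. [6] prove convergence of the barrier gradient at strictly complementary parameters. They, and Hong and Grigas [7], give rates for finding stationary points of the barrier loss and bound its error in value. Xu et al. [8] place the limits of smoothed Jacobians in an outer estimate of the Clarke Jacobian. These results do not say how small $\gamma$ must be, as a function of the horizon, for the gradient to be correct. We know of no earlier exponential lower bound on that quantity.

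**Smoothness of barrier MPC.** The closest quantitative work is by Pfrommer et al. [9], who use a recentered barrier. They write its Jacobian as a convex combination of gains indexed by subsets of the constraints, which need not occur as active sets. They bound the second derivative by $O\big(1/(\sqrt{\gamma+d^2}-d)\big)$, where $d$ measures how far the unconstrained solution is from feasibility. For fixed $d>0$ this is of order $1/\gamma$. They conclude that the barrier trades error for smoothness optimally along one direction. Under linear independence, our bounds use only the Lipschitz constant of the exact solution, hold in all directions, and are sharp in the number of constraints.

**Sources of the construction.** Repeated folding produces exponentially many affine pieces [10, 11], and parametric quadratic programs can have exponentially many pieces [12]. ReLU networks can be written as complementarity problems [13]. Minimizing a complementarity gap by quadratic programming is classical [14], as is the square-root smoothing that results [15]. Redundant nonsmooth terms can corrupt automatic differentiation on a null set [16], and sampled gradients can miss narrow steep ramps [17]. Our construction combines these ideas so that the barrier creates such ramps in a loss that has none, at every scale and with a consistent sign.

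### 1.2 Paper Contributions

We give a system whose barrier trajectory has a closed form (Lemma 1). For this system, Theorem 1 shows that (I) the barrier reverses the gradient of a benign loss at almost all parameters unless $\gamma$ is exponentially small, and (II) every smaller $\gamma$ leaves exponentially many spurious minima.

For general convex linear-quadratic systems with $m$ constraints, Theorems 2 and 3 show that (III) the worst gradient error at distance $\rho$ from an active-set change is $\Theta(m\sqrt\gamma/\rho)$, and (IV) the worst increase of the Lipschitz constant is a factor $\Theta(\sqrt m)$.

## 2 Problem Formulation

We consider the linear-quadratic case of the systems in [1]:

$$
\Sigma(\theta):\quad
\begin{aligned}
\textit{control cost:}&\quad J=\textstyle\sum_{t=0}^{T}c_t,\quad\text{quadratic in states, inputs and }\theta,\\
\textit{dynamics and initial state:}&\quad\text{affine in states, inputs and }\theta,\\
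\textit{constraints:}&\quad g_1\le0,\dots,g_m\le0,\quad\text{stagewise and affine in the same variables.}
\end{aligned}
$$

Here $m$ counts the inequalities over the whole horizon. We assume that $J$ is strongly convex in the inputs once the states are eliminated. Let $\xi_0(\theta)$ be the optimal trajectory of states and inputs. For $\gamma>0$, let $\xi_\gamma(\theta)$ minimize $J-\gamma\sum_i\ln(-g_i)$ subject to the dynamics.

The regularity conditions of [1] are (i) second-order sufficiency, (ii) linear independence of the binding constraints, and (iii) strict complementarity. Condition (i) is automatic here.

The task is learning from a demonstration [1, Problem III]. Given $\xi_0(\theta^*)$, one minimizes

$$F_\gamma(\theta)=\|\xi_\gamma(\theta)-\xi_0(\theta^*)\|^2 .$$

Primes denote derivatives in a scalar $\theta$. Three update directions are compared in [1]:

- Strategy (A) uses the exact derivative $F_0'$.
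- Strategy (B) uses $F_\gamma'$.
- Strategy (C) uses $C_\gamma(\theta)=2\langle\xi_0(\theta)-\xi_0(\theta^*),\xi_\gamma'(\theta)\rangle$, which pairs the exact trajectory with the barrier gradient.

## 3 Questions Left Open by Safe PDP

1. If the data are polynomially bounded, does some $\gamma=1/\mathrm{poly}(T)$ give accurate gradients at most parameters?
2. If the exact loss has no spurious local minima, is the same true of the barrier loss for small $\gamma$?
3. Which guarantees hold without any quantitative margin in (ii) and (iii), and are they sharp?

Section 4 constructs a system that answers Questions 1 and 2 negatively, as Section 5 shows. Section 6 answers Question 3. Section 7 applies the example to gradient descent.

## 4 A System with an Explicit Barrier Trajectory

Let $T\ge2$, and put

$$\varepsilon=T^{-2},\qquad h_t=2^{-t-1},\qquad P=T^{13},\qquad Q_t=4P(T-t),\qquad M=10PT^2 .$$

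The state is $(x_t,r_t,y_t)$. The inputs are $a_{t,i}$ and $b_{t,i}$ for $i=1,\dots,4$, and we write $v_{t,i}=a_{t,i}+b_{t,i}$. Define the affine functions

$$\ell_{t,1}=x_t-h_t+r_t,\qquad \ell_{t,2}=x_t-h_t-r_t,\qquad \ell_{t,3}=\ell_{t,4}=w_t:=r_t+\tfrac\varepsilon2(x_t-h_t)$$

and the weights

$$p_{t,1}=p_{t,2}=(2(T-t)-1)P,\qquad p_{t,3}=4,\qquad p_{t,4}=1 .$$

The system is

$$
\Sigma_T(\theta):\quad
\begin{aligned}
\textit{control cost:}&\quad c_t=Q_t(x_t^2+r_t^2)-Q_{t+1}(x_{t+1}^2+r_{t+1}^2)\\
&\qquad\quad+\sum_{i=1}^4\Big[4p_{t,i}a_{t,i}b_{t,i}+M(a_{t,i}-b_{t,i}-\ell_{t,i})^2\Big],\qquad c_T=0,\\
\textit{dynamics:}&\quad x_{t+1}=\tfrac12(v_{t,1}+v_{t,2}),\qquad r_{t+1}=\tfrac14(v_{t,1}-v_{t,2}),\\
&\quad y_{t+1}=y_t+T^4(v_{t,4}-v_{t,3}),\\
\textit{initial state:}&\quad (x_0,r_0,y_0)=(\theta,\ \varepsilon h_0,\ 4\theta),\\
\textit{constraints:}&\quad a_{t,i}\ge0,\qquad b_{t,i}\ge0 .
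\end{aligned}
$$

Inside $c_t$, the symbols $x_{t+1}$ and $r_{t+1}$ abbreviate their expressions in the stage input $u_t\in\mathbb R^8$. All coefficients are $O(T^{15})$, and $m=8T$.

**Lemma 1 (Explicit solution).** *The system $\Sigma_T(\theta)$ has the following properties.*

*(a) For $t<T$, the quadratic part of $c_t$ is at least $x_t^2+r_t^2+2\|u_t\|^2$.*

*(b) For every $\theta\in\mathbb R$ and $\gamma\ge0$, the trajectory $\xi_\gamma(\theta)$ is generated by*

$$a_{t,i}-b_{t,i}=\ell_{t,i},\qquad v_{t,i}=\sqrt{\ell_{t,i}^2+\gamma/p_{t,i}}.\tag{1}$$

*(c) Conditions (i) and (ii) hold at every $\theta$. Condition (iii) holds exactly when all $\ell_{t,i}$ are nonzero along $\xi_0(\theta)$, which is the case for all but finitely many $\theta$.*

The proof is in Appendix A. The three states play the following roles.

As a function of $\theta$, the state $x_t$ is nearly a triangle wave of amplitude $2^{-t}$. The state $r_t$ records whether that wave is rising or falling. Consequently $|w_t|$ is a lopsided sawtooth, which increases at almost every $\theta$ and falls back on short steep ramps.

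Each stage adds one copy of $|w_t|$ to $y$ and subtracts another. In the exact system they cancel, so $y_t=4\theta$. When $|w_t|$ is comparable to $\sqrt\gamma$, the barrier flattens the added copy more than the subtracted one, leaving a negative slope. The $T$ stages supply such a scale for an exponentially wide range of $\gamma$.

## 5 Reversal of the Gradient

Let $\theta^*=1/3$ and $\gamma_*=4^{-T}/(64T^4)$.

**Theorem 1.** *There are absolute constants $T_0$ and $c>0$ such that the following holds for $\Sigma_T$ with $T\ge T_0$. There is a set $G\subset[0,1]$ of measure at least $1-22/T$, independent of $\gamma$ and at distance at least $2/T$ from $\theta^*$, such that conditions (i)–(iii) hold on $G\cup\{\theta^*\}$, and:*

*(a) For every $\theta\ne\theta^*$, using either one-sided derivative at a kink,*

$$20(T+1)\le\frac{F_0'(\theta)}{\theta-\theta^*}\le44(T+1).$$

*(b) For every $\theta$ and $\gamma>0$, we have $\|\xi_\gamma(\theta)-\xi_0(\theta)\|_\infty\le T^5\sqrt\gamma$.*

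*(c) For every $\gamma\in[\gamma_*,T^{-12}]$ and every $\theta\in G$,*

$$\frac{F_\gamma'(\theta)}{\theta-\theta^*}\le-cT^2\qquad\text{and}\qquad\frac{C_\gamma(\theta)}{\theta-\theta^*}\le-cT^2 .$$

*(d) For every $\gamma\in(0,\gamma_*)$ and $\theta\in G$, there are points $\theta_L<\theta<\theta_R$ in $[0,1]$, within $2^{3-T}$ of $\theta$, such that $F_\gamma'$ and $C_\gamma$ are negative at $\theta_L$ and positive at $\theta_R$. Moreover, $F_\gamma$ has at least $2^{T-5}$ strict local minimizers at distance at least $1/T$ from $\theta^*$.*

The proof is in Appendix B. We make three comments.

First, by (a) the exact loss has no stationary point other than $\theta^*$, and it is a positive definite quadratic near $\theta^*$. The hypotheses of Theorems 2 and 3 of [1] hold there.

Second, the reversal in (c) occurs at regular parameters, where the barrier gradient does converge to the exact one as $\gamma\to0$. At $\gamma=4^{-T}$, every state and input is correct to within $T^52^{-T}$. Yet at almost every parameter the computed gradient points the wrong way and is larger than the true gradient by a factor $\Omega(T)$.

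Third, reducing $\gamma$ further does not repair the loss. By (d), almost every parameter is then exponentially close to a local minimizer of $F_\gamma$. Stationarity for the barrier loss, the criterion in the rates of [6, 7], therefore does not imply proximity to a stationary point of the exact loss.

## 6 Sharp Bounds for All Linear-Quadratic Systems

Return to a general $\Sigma(\theta)$, with $\theta$ of any dimension. Eliminate the states. Let $H$ be the Hessian of $J$ in the input sequence $u$, and let $u_{\rm unc}(\theta)$ be its unconstrained minimizer. In the variable $z=H^{1/2}(u-u_{\rm unc}(\theta))$, the problem becomes

$$\min\ \tfrac12\|z\|^2\quad\text{subject to}\quad s=Az+B\theta+e\ge0.\tag{2}$$

Write $z_0(\theta)$ and $z_\gamma(\theta)$ for the exact and barrier solutions. Derivatives are measured in operator norm. The bound $\|z_\gamma-z_0\|\le\sqrt{m\gamma}$ is standard and is recovered in Appendix C.

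**Theorem 2.** *Fix $\theta$ and $\gamma>0$.*

*(a) Suppose that on the open ball of radius $\rho$ about $\theta$ the problem is feasible, (ii) holds and the active set is constant. Then*

$$\|Dz_\gamma(\theta)-Dz_0(\theta)\|\le\frac{m\sqrt\gamma}{2\rho}.$$

*(b) Let $L>0$. Suppose that on the closed ball of radius $\sqrt{2m\gamma}/L$ about $\theta$ the problem is feasible, (ii) holds and $z_0$ is $L$-Lipschitz. Then*

$$\|Dz_\gamma(\theta)\|\le\sqrt{2m}\,L,\qquad\|D^2z_\gamma(\theta)\|\le\frac{2mL^2}{\sqrt\gamma}.$$

**Theorem 3.** *Let $T\ge64$. Consider systems with two states, one input, a scalar parameter, cost $\frac12\sum_tu_t^2$ and $m=T$ constraints, for which (ii) holds at every $\theta\in\mathbb R$.*

*(a) For all $\gamma,\rho>0$, there is such a system with no active constraint for $|\theta|<\rho$ and*

$$\|z_\gamma'(0)-z_0'(0)\|\ge\frac{m\sqrt\gamma}{48\rho}.$$

*(b) There is such a system for which $z_0$ is $1$-Lipschitz and, for every $\gamma>0$,*

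$$\|z_\gamma(0)-z_0(0)\|=\sqrt{m\gamma},\qquad\|z_\gamma'(0)\|\ge\frac{\sqrt m}6,\qquad\sup_\theta\|z_\gamma''(\theta)\|\ge\frac m{400\sqrt\gamma}.$$

The proofs are in Appendices C and D. The bounds involve no singular value of $A$ and no lower bound on a multiplier or slack. They have two consequences.

First, the exponential scale in Theorem 1 is optimal. Let $\theta$ be scalar and let (ii) hold everywhere. The parameters with a given active set form an interval, so there are at most $2^m$ switching points. By Theorem 2(a), the gradient error is at most $\delta$ outside a set of measure $2^mm\sqrt\gamma/\delta$. Thus, with $O(1)$ constraints per stage, $\log(1/\gamma)=O(T)$ always gives accurate gradients at most parameters, whatever the data. Theorem 1 shows that $\Omega(T)$ is needed. For $\Sigma_T$ itself, $\gamma\le2^{-20T}$ gives error at most $2^{-T}$ outside a set of measure $8T2^{-T}$.

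Second, when the hypotheses of Theorem 2(b) hold globally,

$$\sup\|z_\gamma-z_0\|\cdot\sup\|D^2z_\gamma\|\le2m^{3/2}L^2 .$$

Every smoothing method has a worst-case product of order at least $L^2$ [9, Lemma 3.9]. Under (ii), the barrier therefore attains the optimal dependence on the error in all directions at once. Theorem 3(b) shows that its overhead $m^{3/2}$ cannot be reduced.

## 7 Application to Learning MPCs from Demonstrations

Consider the update $\theta_{j+1}=\Pi_{[0,1]}\big(\theta_j-\eta_j\Phi_j(\theta_j)\big)$ for $\Sigma_T$. Here $\Pi_{[0,1]}$ is projection and $\Phi_j$ is the direction supplied by Strategy (A), (B) or (C). Call a step size $\eta_j\ge0$ *standard* if it is at most the reciprocal of the Lipschitz constant of $\Phi_j$ on $[0,1]$.

**Corollary 1.** *Let $T\ge T_0$.*

*(a) Strategy (A) with $\eta_j=1/(32(T+1))$ satisfies $|\theta_j-\theta^*|\le(3/8)^j|\theta_0-\theta^*|$ for every $\theta_0\in[0,1]$.*

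*(b) Let $\theta_0\in G$. With standard steps and any schedule $\gamma_j\in[\gamma_*,T^{-12}]$, Strategies (B) and (C) satisfy $|\theta_j-\theta^*|\ge|\theta_0-\theta^*|$ for all $j$.*

*(c) Let $\theta_0\in G$. With standard steps and any fixed $\gamma\in(0,\gamma_*)$, they satisfy $|\theta_j-\theta_0|\le2^{3-T}$ for all $j$.*

The proof is in Appendix B.5. From almost every initialization, no fixed $\gamma\le T^{-12}$ yields more than exponentially small progress. This reverses the ranking of the strategies in the experiments of [1].

## 8 Discussion

**Comparison with randomized smoothing.** Averaging $F_0$ against a probability kernel supported in $[-\delta,\delta]$ preserves the sign of its derivative wherever $|\theta-\theta^*|>\delta$, by Theorem 1(a). The barrier cannot in general be understood as a local average of this kind.

**Limitations.** The example is a worst case. Two of its input pairs switch simultaneously by design, and we have not optimized $T_0$ or the powers of $T$. It makes no claim about typical systems or about $\gamma>T^{-12}$, and it does not contradict the theorems of [1]. The spurious minima have depth at most $\mathrm{poly}(T)\sqrt\gamma$, so long steps or finite differences can pass over them. This is why Corollary 1 restricts the step size, while Theorem 1(c) concerns the gradient itself. We treat the logarithmic barrier with one common weight, as in [1]. Theorem 2 is limited to linear-quadratic systems.

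## 9 Conclusions

The gradient guarantee of Safe PDP cannot be made polynomial in the horizon, and its local learning guarantee cannot be extended to the whole loss landscape. Both fail for a convex system of fixed dimension with only nonnegativity constraints. Explicit bounds in terms of the number of constraints do hold for linear-quadratic systems, and the ones proved here are sharp up to absolute constants.

## Appendix A: Proof of Lemma 1

**Claim (a).** Fix $t$ and omit it from the inputs and weights. Set $h_t=0$ to extract the quadratic part. Put $n^2=x_t^2+r_t^2$ and $d_i=a_i-b_i$. We have

$$4a_ib_i=v_i^2-d_i^2,\qquad x_{t+1}^2+r_{t+1}^2\le\tfrac12(v_1^2+v_2^2),\qquad p_1-\tfrac12Q_{t+1}=P .$$

Hence the quadratic part is at least

$$Q_tn^2+\sum_i\big[v_i^2-p_id_i^2+M(d_i-\ell_i)^2\big].$$

Since $(p_i+1)(1+4T)\le M$, Young's inequality gives

$$(p_i+1)d_i^2\le\Big(1+\frac1{4T}\Big)(p_i+1)\ell_i^2+M(d_i-\ell_i)^2 .$$

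Also $\ell_1^2+\ell_2^2=2n^2$ and $\ell_3^2=\ell_4^2\le2n^2$, so $\sum_i(p_i+1)\ell_i^2\le(Q_t-2P+16)n^2$. As $Q_t/(4T)\le P$, the quadratic part is at least

$$(P-16)n^2+\sum_i(v_i^2+d_i^2)\ge n^2+2\|u_t\|^2 .$$

**Claim (b).** The $Q_t$ terms telescope, and $Q_T=0$. The barrier objective is therefore

$$Q_0(x_0^2+r_0^2)+\sum_{t,i}\big[4p_{t,i}a_{t,i}b_{t,i}-\gamma\ln(a_{t,i}b_{t,i})\big]+M\sum_{t,i}(a_{t,i}-b_{t,i}-\ell_{t,i})^2,$$

with the logarithms omitted if $\gamma=0$. Each bracket is minimized exactly when $a_{t,i}b_{t,i}=\gamma/(4p_{t,i})$. Each square is minimized exactly when it vanishes. Working forward in $t$, these conditions have a unique common nonnegative solution, which is (1).

**Claim (c).** Condition (i) follows from (a). Condition (ii) holds because the inequalities bound distinct input coordinates.

The squares above vanish at the optimum. The multipliers of $a_{t,i}\ge0$ and $b_{t,i}\ge0$ are therefore $4p_{t,i}b_{t,i}$ and $4p_{t,i}a_{t,i}$. Thus (iii) holds exactly when every $v_{t,i}=|\ell_{t,i}|$ is positive.

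For $\gamma=0$, the slope $(x_0',r_0')$ is $(1,0)$. Where $\ell_{t,1}$ and $\ell_{t,2}$ are nonzero, stage $t$ sends a slope $(x',r')$ to $(\pm x',\pm r'/2)$ or $(\pm r',\pm x'/2)$. By induction, $(x_t,r_t)$ has finitely many affine pieces, each with exactly one nonzero slope component. Every $\ell_{t,i}$ then has nonzero slope on each piece, and so has finitely many zeros. ∎

## Appendix B: Proof of Theorem 1

A superscript $0$ marks a coordinate of the exact trajectory. Unmarked coordinates belong to $\xi_\gamma(\theta)$ with $\gamma>0$. Throughout, $T$ is sufficiently large and the constants in $O(\cdot)$ are absolute. Put

$$q_t=(x_t,r_t),\qquad\tau=T^{-5}\sqrt\gamma,\qquad\Delta=\theta-\theta^* .$$

Let $\zeta$ collect all trajectory coordinates other than $y_0,\dots,y_T$. There are at most $10(T+1)$ of them.

### B.1 Proof of Claims (a) and (b)

Let

$$R=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad S=\begin{pmatrix}1/2&1/2\\1/4&-1/4\end{pmatrix},\qquad\Lambda_t=\operatorname{diag}\Big(\frac{\ell_{t,1}}{v_{t,1}},\frac{\ell_{t,2}}{v_{t,2}}\Big).$$

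Then $\|R\|=\sqrt2$, $\|S\|=1/\sqrt2$ and $\|\Lambda_t\|\le1$. By (1),

$$q_{t+1}'=S\Lambda_tR\,q_t',\qquad\text{so}\qquad\|q_t'\|\le1.\tag{3}$$

Moreover $(a_{t,i}')^2+(b_{t,i}')^2=\frac12\big((v_{t,i}')^2+(\ell_{t,i}')^2\big)\le(\ell_{t,i}')^2$, and $\sum_i(\ell_{t,i}')^2\le5$. Hence

$$\|\zeta'\|^2\le6(T+1).\tag{4}$$

For $\omega\ge0$, the triangle inequality in the plane gives

$$\big|\sqrt{\ell^2+\omega}-|\ell^0|\big|^2\le(\ell-\ell^0)^2+\omega .$$

It follows that $\|q_{t+1}-q_{t+1}^0\|^2\le\|q_t-q_t^0\|^2+\gamma/P$. Therefore

$$\|q_t-q_t^0\|\le\tau/T,\qquad|\ell_{t,i}-\ell_{t,i}^0|\le2\tau/T.\tag{5}$$

Each input equals $(v_{t,i}\pm\ell_{t,i})/2$, so its error is at most $2\tau/T+\sqrt\gamma/2$. Finally, $y_t^0=4\theta$ and $0\le v_{t,4}-v_{t,3}\le\sqrt\gamma/2$. Thus

$$\|\zeta-\zeta^0\|_\infty\le\sqrt\gamma,\qquad|y_t-4\theta|\le\tfrac12T^5\sqrt\gamma.\tag{6}$$

This proves (b). Letting $\gamma\to0$ in (4) and (6) shows that $\zeta^0$ is $\sqrt{6(T+1)}$-Lipschitz. Now

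$$F_0'(\theta)=32(T+1)\Delta+2\big\langle\zeta^0(\theta)-\zeta^0(\theta^*),(\zeta^0)'(\theta)\big\rangle,$$

and the last term has modulus at most $12(T+1)|\Delta|$. This proves (a).

### B.2 Estimates for the Barrier Gradient

Suppose $|\Delta|\ge1/T$ and $\gamma\le T^{-12}$. By (6), we have $(y_t-4\theta^*)/\Delta\in[3,5]$ and $\|\zeta(\theta)-\zeta^0(\theta^*)\|=O(\sqrt T|\Delta|)$. With (4), this gives

$$\frac{F_\gamma'(\theta)}{2\Delta}=\sum_{t=0}^T\alpha_ty_t'+O(T),\qquad\alpha_t\in[3,5].\tag{7}$$

The same formula holds for $C_\gamma$, with $\alpha_t=4$. By (1),

$$y_t'=4+T^4\sum_{s<t}\beta_s,\qquad\beta_s=-w_s'\,\chi\Big(\frac{w_s}{\sqrt\gamma}\Big),\qquad\chi(z)=\frac z{\sqrt{z^2+1/4}}-\frac z{\sqrt{z^2+1}}.\tag{8}$$

The function $\chi$ is odd and continuous. For $z>0$ it satisfies

$$0<\chi(z)\le\min\{2z,\ 1/(2z^2)\}.\tag{9}$$

The two upper bounds follow by dropping the second term of $\chi$, and by replacing the first term by $1$.

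Define the triangle waves

$$D_0(\theta)=\theta-h_0,\qquad D_{t+1}(\theta)=|D_t(\theta)|-h_{t+1}.$$

They are $1$-Lipschitz. By induction, $D_t$ maps $[0,1]$ onto $[-h_t,h_t]$ and carries the uniform distribution to the uniform distribution. Where $D_0,\dots,D_{t-1}$ are nonzero, $D_t$ has slope $\sigma_t=\prod_{s<t}\operatorname{sign}D_s$.

For $0\le t<T$, we use two terms:

- A point $\theta\in[0,1]$ is *$t$-good* if $|D_s(\theta)|\ge2\varepsilon h_s$ for all $s<t$.
- Stage $t$ is *resolved* if $\varepsilon h_t\ge\tau$.

**Lemma B.1.** *If $\theta$ is $t$-good, then $x_s^0-h_s=D_s$ and $r_s^0=\varepsilon h_s\sigma_s$ near $\theta$ for all $s\le t$. In particular,*

$$\tfrac12\varepsilon h_t\le\sigma_tw_t^0\le\tfrac32\varepsilon h_t,\qquad\sigma_t(w_t^0)'=\tfrac12\varepsilon,$$

*and $|\ell_{s,1}^0|,|\ell_{s,2}^0|\ge\varepsilon h_s$ for $s<t$.*

*Proof.* The identities hold for $s=0$. If $|D|>|r|$, then

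$$|D+r|+|D-r|=2|D|,\qquad|D+r|-|D-r|=2r\operatorname{sign}D .$$

These give the induction step. The remaining assertions follow by substitution, using $|D_t|\le h_t$. ∎

**Lemma B.2.** *Suppose stage $t$ is resolved and $|\ell_{s,1}^0|,|\ell_{s,2}^0|\ge\varepsilon h_s/4$ for all $s<t$. Then $|w_t'-(w_t^0)'|\le22T^{-3}$.*

*Proof.* Let $s<t$ and $i\in\{1,2\}$. By (5), $\ell_{s,i}$ has the sign of $\ell_{s,i}^0$ and modulus at least $\varepsilon h_s/8$. The exact trajectory obeys (3) with $\Lambda_s^0=\operatorname{diag}(\operatorname{sign}\ell_{s,i}^0)$. Since $1-|\ell|/\sqrt{\ell^2+\omega}\le\omega/(2\ell^2)$,

$$\|\Lambda_s-\Lambda_s^0\|\le\frac{32\gamma}{P(\varepsilon h_s)^2}.$$

Subtracting the two recursions and summing a geometric series gives

$$\|q_t'-(q_t^0)'\|\le\sum_{s<t}\|\Lambda_s-\Lambda_s^0\|\le\frac{32\gamma}{3P\tau^2}\le11T^{-3}.$$

The linear part of $w_t$, as a function of $q_t$, has norm at most $2$. ∎

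If $\theta$ is $t$-good and stage $t$ is resolved, the two lemmas and (5) give

$$\tfrac14\varepsilon h_t\le\sigma_tw_t\le2\varepsilon h_t,\qquad\tfrac14\varepsilon\le\sigma_tw_t'\le\varepsilon.\tag{10}$$

Now define

$$G=\Big\{\theta\in\big[\tfrac1T,1-\tfrac1T\big]:\ |\theta-\theta^*|\ge\tfrac2T,\quad|D_t(\theta)|\ge16\varepsilon h_t\ \text{ for }0\le t<T\Big\}.$$

Its complement in $[0,1]$ has measure at most $6/T+16\varepsilon T=22/T$. Also $D_t(\theta^*)=-h_t/3$ for all $t$. By Lemma B.1, no $\ell_{t,i}^0$ vanishes on $G\cup\{\theta^*\}$. Conditions (i)–(iii) hold there by Lemma 1(c).

### B.3 Proof of Claim (c)

Let $\theta\in G$ and $\gamma\in[\gamma_*,T^{-12}]$. Then $\theta$ is $t$-good for all $t<T$.

At a resolved stage, $w_t$ and $w_t'$ have the same sign by (10), so $\beta_t\le0$.

At an unresolved stage, Lemma B.1 and (5) give $|w_t|\le2\tau$, and (3) gives $|w_t'|\le2$. By (9), $|\beta_t|\le8T^{-5}$.

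It follows from (8) that $y_t'\le12$ for every $t$.

Next we find a stage with a large negative contribution. We have $\varepsilon h_0\ge4\sqrt\gamma$, and $\gamma\ge\gamma_*$ means $\varepsilon h_{T-1}\le8\sqrt\gamma$. So some $k<T$ satisfies

$$4\sqrt\gamma\le\varepsilon h_k\le8\sqrt\gamma .$$

This stage is resolved, and (10) gives $\sigma_kw_k/\sqrt\gamma\in[1,16]$. With $\chi_0=\min_{[1,16]}\chi>0$, we obtain $\beta_k\le-\chi_0\varepsilon/4$. Hence

$$y_T'\le12-\tfrac14\chi_0T^2 .$$

By (7), both $F_\gamma'/(2\Delta)$ and $C_\gamma/(2\Delta)$ are at most $-\frac34\chi_0T^2+O(T)$. This proves (c) with $c=\chi_0$.

### B.4 Proof of Claim (d)

Let $\gamma<\gamma_*$. Put $j=T-2$, $k=T-1$ and $h=h_j=2^{1-T}$. Then $\sqrt\gamma<\varepsilon h/16$, and every stage is resolved.

Fix $\bar\theta\in G$. Let $\theta^\circ$ be any odd multiple of $h$ within $3h$ of $\bar\theta$, and put

$$I=[\theta^\circ,\ \theta^\circ+\tfrac34\varepsilon h].$$

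Then $I\subset[0,1]$, and on $I$ the quantity $\Delta$ has constant sign and modulus at least $1/T$. We show that $F_\gamma'$ and $C_\gamma$ take both signs on $I$.

*The earlier stages contribute little.* For $s<j$, the number $D_s(\theta^\circ)$ is an odd multiple of $h$, because $h_0,\dots,h_s$ are even multiples. So $|D_s(\theta^\circ)|\ge h$, and

$$16\varepsilon h_s\le|D_s(\bar\theta)|\le|D_s(\theta^\circ)|+3h\le4|D_s(\theta^\circ)| .$$

Since $D_s$ is $1$-Lipschitz, every point of $I$ is $j$-good. By (9) and (10),

$$\sum_{t\le j}|\beta_t|\le\sum_{t\le j}\frac{8\varepsilon\gamma}{(\varepsilon h_t)^2}\le\varepsilon .$$

Thus $|y_t'|\le4+T^2$ on $I$ for all $t\le T-1$.

*The last stage contributes both signs.* The number $|D_{j-1}(\theta^\circ)|$ is an odd multiple of $h$ and is at most $2h$. It therefore equals $h$, and $D_j(\theta^\circ)=0$. On $I$, Lemma B.1 gives

$$\ell_{j,1}^0=\sigma_j(\theta-\theta^\circ+\varepsilon h),\qquad\ell_{j,2}^0=\sigma_j(\theta-\theta^\circ-\varepsilon h).$$

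Both have modulus at least $\varepsilon h/4$, so Lemma B.2 applies to stage $k$. The dynamics give $x_k^0=\varepsilon h$ and $r_k^0=(\theta-\theta^\circ)/2$. Hence

$$w_k^0=\tfrac12(\theta-\theta^\circ)-\tfrac14\varepsilon h+\tfrac12\varepsilon^2h,\qquad w_k'\ge\tfrac12-22T^{-3}\ge\tfrac13 .$$

The value of $w_k^0$ is at most $-\varepsilon h/8$ at the left end of $I$ and at least $\varepsilon h/8$ at the right end. By (5), $|w_k-w_k^0|\le\sqrt\gamma<\varepsilon h/16$. So there are $\theta_\pm\in I$ with $w_k(\theta_\pm)=\pm\sqrt\gamma$. At these points (8) gives

$$\mp y_T'(\theta_\pm)\ge\tfrac13\chi(1)T^4-4-T^2 .$$

All other terms in (7) total $O(T^3)$. Thus $F_\gamma'$ and $C_\gamma$ are both negative at one of $\theta_\pm$ and both positive at the other.

*Counting minima.* Apply this argument once with $\theta^\circ\in[\bar\theta-3h,\bar\theta-h]$ and once with $\theta^\circ\in[\bar\theta+h,\bar\theta+3h]$. This produces $\theta_L$ and $\theta_R$ within $4h=2^{3-T}$ of $\bar\theta$.

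The minimum of $F_\gamma$ on $[\theta_L,\theta_R]$ is attained in the interior, at distance at least $1/T$ from $\theta^*$. It is a strict local minimum, because $F_\gamma$ is analytic by (1) and is not constant. Intervals of length $2^{4-T}$ centered at these minimizers cover $G$, whose measure is at least $1/2$. There are therefore at least $2^{T-5}$ of them. ∎

### B.5 Proof of Corollary 1

Claim (a) follows from Theorem 1(a), since projection onto $[0,1]$ does not increase the distance to $\theta^*$.

With a standard step, the update map is nondecreasing on $[0,1]$. In (b), suppose $\theta_0>\theta^*$. Theorem 1(c) gives $\Phi_j(\theta_0)<0$ for every $j$, so every update maps $[\theta_0,1]$ into itself. The case $\theta_0<\theta^*$ is symmetric. In (c), every update maps $[\theta_L,\theta_R]$ into itself by Theorem 1(d). ∎

## Appendix C: Proof of Theorem 2

Condition (ii) implies strict feasibility. The barrier solution therefore exists, is unique, and is smooth in $\theta$ by the implicit function theorem.

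Restrict (2) to a unit-speed line through the given parameter, so that $s=Az+b\theta+e$ with $\theta$ scalar and the given parameter at $0$. Bounds along all such lines imply the stated operator bounds, by polarization in the case of $D^2z_\gamma$.

Write $(z,s,\lambda)$ for the barrier solution, slacks and multipliers, and $(z_0,s^0,\lambda^0)$ for the exact ones. They satisfy

$$z=A^\top\lambda,\quad\lambda_is_i=\gamma,\qquad z_0=A^\top\lambda^0,\quad\lambda_i^0s_i^0=0 .$$

Expanding $\|z-z_0\|^2=\langle\lambda-\lambda^0,s-s^0\rangle$ gives

$$\|z-z_0\|^2+\sum_i(\lambda_is_i^0+\lambda_i^0s_i)=m\gamma.\tag{11}$$

All terms on the left are nonnegative. In particular $\|z-z_0\|\le\sqrt{m\gamma}$.

### C.1 Proof of Claim (a)

On $(-\rho,\rho)$ the functions $s^0$ and $\lambda^0$ are affine and nonnegative. At $0$ we therefore have

$$|(s_i^0)'|\le s_i^0/\rho,\qquad|(\lambda_i^0)'|\le\lambda_i^0/\rho .$$

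Put $f_i=s_i'/s_i=-\lambda_i'/\lambda_i$. Using $XY\le(X+Y)^2/4$,

$$
\begin{aligned}
\|z'-z_0'\|^2&=\langle\lambda'-(\lambda^0)',\,s'-(s^0)'\rangle\\
&=\gamma\sum_i\Big(-f_i-\frac{(\lambda_i^0)'}{\lambda_i}\Big)\Big(f_i-\frac{(s_i^0)'}{s_i}\Big)\\
&\le\frac1{4\gamma}\sum_i\big(s_i(\lambda_i^0)'+\lambda_i(s_i^0)'\big)^2\\
&\le\frac1{4\gamma\rho^2}\Big(\sum_i(s_i\lambda_i^0+\lambda_is_i^0)\Big)^2\le\frac{m^2\gamma}{4\rho^2}.
\end{aligned}
$$

The last step is (11). ∎

### C.2 Proof of Claim (b)

Let $h=\sqrt{2m\gamma}/L$ and $V(\theta)=\frac12\|z_0(\theta)\|^2$.

*The exact value function is smooth.* For a set $\mathcal I$ of independent rows of $A$, consider the parameters in $[-h,h]$ at which these rows are active and support the multiplier. They form a closed interval, possibly empty, on which $(z_0,\lambda^0)$ is affine. By (ii), these finitely many intervals cover $[-h,h]$ and the multiplier is unique. Hence $\lambda^0$ is continuous.

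In the interior of each interval, $V'=-\langle\lambda^0,b\rangle$ and $V''=\|z_0'\|^2\le L^2$. Thus $V'$ is $L^2$-Lipschitz, and

$$V(h)+V(-h)\le2V(0)+L^2h^2.\tag{12}$$

*First derivative.* Differentiating the barrier equations at $0$ shows that $z'$ minimizes

$$E(d)=\|d\|^2+\gamma\sum_i\frac{(Ad+b)_i^2}{s_i^2}.$$

We test $E$ on a secant of the exact solution. Let

$$d=\frac{z_0(h)-z_0(-h)}{2h},\qquad\bar z=\frac{z_0(h)+z_0(-h)}2,\qquad\bar s=A\bar z+e,$$

and put $\vartheta=\|d\|^2/L^2\in[0,1]$. Feasibility at $\pm h$ gives $|(Ad+b)_i|\le\bar s_i/h$. Hence

$$E(d)\le\|d\|^2+\frac{\langle\lambda,\bar s\rangle^2}{\gamma h^2}.$$

The point $z$ is feasible at $0$, so $2V(0)\le\|z\|^2$. By (12),

$$\|\bar z\|^2+h^2\|d\|^2=V(h)+V(-h)\le\|z\|^2+L^2h^2 .$$

It follows that

$$0\le\langle\lambda,\bar s\rangle=m\gamma+\langle z,\bar z-z\rangle\le m\gamma+\tfrac12(\|\bar z\|^2-\|z\|^2)\le m\gamma(2-\vartheta).$$

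Therefore

$$\|z'\|^2\le E(z')\le E(d)\le L^2\Big(\vartheta+\frac m2(2-\vartheta)^2\Big)\le2mL^2 .$$

The last inequality holds at $\vartheta=0$ and $\vartheta=1$, and hence on $[0,1]$ by convexity.

*Second derivative.* We have $z''=A^\top\lambda''$ and $s''=Az''$. Differentiating $\lambda_i=\gamma/s_i$ twice gives, with $f_i=s_i'/s_i$,

$$\|z''\|^2=\langle\lambda'',s''\rangle=\gamma\sum_i\Big[2f_i^2\frac{s_i''}{s_i}-\Big(\frac{s_i''}{s_i}\Big)^2\Big]\le\gamma\sum_if_i^4\le\frac{E(z')^2}\gamma .$$

Thus $\|z''\|\le2mL^2/\sqrt\gamma$. ∎

## Appendix D: Proof of Theorem 3

Let $m=T$, $n=m-2$ and $\kappa=\sqrt{8/m}$. Write $\mu=u_n$ and $\nu=u_{n+1}$. For $\delta\ge0$, minimize $\frac12\sum_{t=0}^{n+1}u_t^2$ subject to

$$u_t+\frac\delta{\sqrt n}\ge0\quad(t<n),\qquad s_\pm:=\mu+\delta-\frac1{\sqrt n}\sum_{t<n}u_t\pm(\theta-\kappa\nu)\ge0.\tag{13}$$

Take as states the running sum of the inputs and the previous input. The last two constraints then involve only the state and input at stage $T-1$. The constraint matrix is square and invertible, so the problem is feasible and (ii) holds at every $\theta$. Here $z=u$.

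With $\lambda_\pm=\gamma/s_\pm$, the barrier equations are

$$\mu=\lambda_++\lambda_-,\qquad\nu=\kappa(\lambda_--\lambda_+),\qquad u_t=\frac\gamma{u_t+\delta/\sqrt n}-\frac\mu{\sqrt n}\quad(t<n).\tag{14}$$

We first show that

$$\nu'(0)>\frac1{2\kappa}>\frac{\sqrt m}6\qquad\text{whenever}\quad0\le\delta\le\tfrac18\sqrt{m\gamma}.\tag{15}$$

At $\theta=0$, symmetry and uniqueness give $\nu=0$, $u_0=\dots=u_{n-1}$ and $s_+=s_-=:s$. Put $U=\sqrt n\,u_0+\delta>0$. Then

$$\mu s=2\gamma,\qquad s=\mu+2\delta-U>0,\qquad U(U-\delta+\mu)=n\gamma .$$

Hence $n\gamma<(\mu+2\delta)(2\mu+\delta)$. If $\mu\le\frac12\sqrt{m\gamma}$, the right side is at most $\frac{27}{32}m\gamma<n\gamma$, a contradiction. Therefore

$$W:=\frac{2\gamma}{s^2}=\frac{\mu^2}{2\gamma}>\frac m8=\kappa^{-2}.$$

Differentiating the second equation of (14) at $0$ gives $\nu'=\kappa W(1-\kappa\nu')$. So $\nu'=\kappa W/(1+\kappa^2W)>1/(2\kappa)$, which is (15).

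### D.1 Proof of Claim (a)

Take $\delta=\frac18\sqrt{m\gamma}$ and replace $\theta$ in (13) by $\delta\theta/\rho$. For $|\theta|<\rho$, the point $u=0$ is strictly feasible and hence optimal, so $z_0'(0)=0$. By (15),

$$\|z_\gamma'(0)\|\ge\frac\delta\rho\cdot\frac{\sqrt m}6=\frac{m\sqrt\gamma}{48\rho}.\qquad∎$$

### D.2 Proof of Claim (b)

Take $\delta=0$. The exact solution is

$$u_0=\dots=u_{n-1}=0,\qquad\mu=\frac{|\theta|}{1+\kappa^2},\qquad\nu=\frac{\kappa\theta}{1+\kappa^2}.$$

For $\theta\ge0$, this is certified by the multiplier $\mu$ on $s_-\ge0$ and the multiplier $\mu/\sqrt n$ on each $u_t\ge0$. The case $\theta\le0$ is symmetric. This solution is $1$-Lipschitz.

At $\theta=0$ all exact slacks and multipliers vanish, so (11) gives $\|z_\gamma(0)-z_0(0)\|=\sqrt{m\gamma}$. The bound on $z_\gamma'(0)$ is (15).

For the second derivative, let $\theta_1=8\kappa^2\sqrt{m\gamma}$. Since $m\ge64$, we have $\theta_1\le\sqrt{m\gamma}$. For the barrier solution, (14) and (11) give

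$$\nu(\theta_1)\le\kappa\mu(\theta_1)\le\kappa\big(\theta_1+\sqrt{m\gamma}\big)\le2\kappa\sqrt{m\gamma}.$$

On the other hand, $\nu(0)=0$ and $\nu'(0)\theta_1\ge4\kappa\sqrt{m\gamma}$. By Taylor's theorem,

$$\sup_\theta|\nu''(\theta)|\ge\frac{4\kappa\sqrt{m\gamma}}{\theta_1^2}=\frac m{16\cdot8^{3/2}\sqrt\gamma}\ge\frac m{400\sqrt\gamma}.\qquad∎$$
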